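# The Validation Cost of Certifying Saturated Fixed-Effect Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-effect inference with a mismeasured regressor can be certified once a high enough lower bound on within reliability is available. We determine how many of the $n$ observations must be validated to obtain a certificate. The error has a classical homoskedastic part and an independent persistent part at each fixed-effect level. Persistent variances are at most a known multiple $R\ge1$ of the regressor's within variance. Suppose that the center of the reported $t$-statistic is bounded and that the ratio $\rho$ of levels to observations stays away from zero and one. In the worst case over designs, the required budget is then of order $1$ with one factor, $\min\{R^{1/3},\log n\}$ with two, and $\min\{R,n\}$ with three or more. The lower bounds cover sequential audits that use all the data. With three or more factors they hold for almost every randomly drawn design. The cube root is attained by validating short paths along the residualized regressor, viewed as a flow. For audits fixed before the data are seen, it becomes a square root. We also obtain the dependence on $\rho\to0$, up to logarithmic factors when there are three or more factors.

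## 1. Introduction

Fixed effects change which part of a measurement error matters. They remove error that is constant within a level, and they can magnify the relative importance of the rest (Griliches and Hausman, 1986). Halkiewicz (2026a) turns the remaining problem into a diagnostic, which compares the within reliability $\lambda$ with the breakdown reliability

$$
\lambda^\dagger=\frac{|t|}{|t|+\eta^\dagger},\qquad \eta^\dagger\approx0.65 .
$$

Given the reported $t$-statistic, this threshold does not depend on the fixed-effect design. A formal certificate needs one further input, a lower confidence bound for $\lambda$, and validation data are a recommended source.

This paper asks how little validation data can suffice. One might expect the answer to be design-free as well. The target is a single variance ratio, a one-sided bound is enough, and persistent errors leave the regression untouched.

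That expectation is correct with one factor and wrong with more. Persistent errors cancel in the full sample, but they need not cancel in any small part of it. Let $R$ bound their variance relative to the within variance of the observed regressor. With $k$ factors, $n$ observations and $\rho n$ levels, the worst-case budget has the following order, where $\Lambda=1+\log(1/\rho)$.

| Factors | Validation budget |
|---|---|
| $k=1$ | $1$ |
| $k=2$ | $\min\{R^{1/3},\ (\log n)/\Lambda\}$ |
| $k\ge3$ | $\min\{R,\ 1+n\rho^{k/(k-2)}\}$, up to a factor $\Lambda^2$ |

These rates hold in the model of Section 2, with a bounded $t$-statistic center and $\rho$ bounded away from one. At fixed $\rho$ and with large persistent errors, a sparse three-way regression can require validation of a fixed fraction of its sample.

> **What the budget buys.** An audit must rarely certify an inadequate specification. It must usually certify when the error is entirely persistent, so that the regression suffers no attenuation. The lower bounds ask for nothing more. They apply to every decision rule, whether or not it uses a breakdown reliability.

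### 1.1. Scope and relation to prior work

**Relation to the breakdown diagnostic.** Proposition 5 of Halkiewicz (2026a) shows that unit effects absorb unit-level error. A pilot based on the marginal error variance is therefore conservative, and a flag is inconclusive until the persistent share is bounded. We allow such a component in every factor and find the cost of separating it from the transitory error.

**Worst-case designs.** The upper bounds hold for every design. The lower bounds concern designs with no short exact contrasts. Balanced panels have many such contrasts and are cheap to audit (Section 6).

The contributions are as follows.

(i) An information bound for sequential validation in any design (Theorem 1).

(ii) A two-way audit that samples along the residualized regressor and attains the exponent $1/3$ (Lemma 3 and Theorem 2).

(iii) The rates in the table (Theorem 3), and the exponent $1/2$ for prespecified two-way audits (Proposition 1).

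### 1.2. Related literature

Bound and Krueger (1991) document serially correlated reporting errors in validated earnings. Rosenberg (2026) bounds within reliability using an assumed ceiling on error persistence. Tao et al. (2020) and Lotspeich et al. (2021) optimize validation samples for asymptotic efficiency with independent subjects. We know of no earlier minimax validation rates for errors that persist along many crossed fixed effects.

Paths and cycles of a two-way design are used by Kline et al. (2020) for split-sample estimation and by Halkiewicz (2026b) for exact tests. Our path audit combines flow decomposition (Ford and Fulkerson, 1962) with unequal-probability sampling (Hansen and Hurwitz, 1943).

The combinatorial tools are borrowed. Lemma 1 uses the deletion method of Erdős (1959), and Lemma 2 uses the expander inequality of Berinde et al. (2008). For unrestricted persistent errors, the linear lower bound parallels the hardness of testing random sparse codes (Ben-Sasson et al., 2005). The exponent $k/(k-2)$ comes from the hypergraph Moore bound, conjectured by Feige (2008) and proved by Bandeira et al. (2026) and Schmidhuber and Hastings (2026). That bound concerns dependencies modulo two. Lemma 4 adapts the proof of Bandeira et al. to the real dependencies needed here.

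Section 2 gives the model. Sections 3 and 4 develop the lower and upper bounds, and Section 5 combines them. Sections 6 and 7 discuss examples and limitations. The longer proofs are in the Supplement.

## 2. Setup

A *$k$-way design* is an $n\times d$ dummy matrix $D$ whose columns, or levels, are split into $k$ factors. Each row has exactly one $1$ in each factor. Unused levels are allowed. Let $M$ project onto the orthogonal complement of the columns of $D$. For a fixed $\bar\rho<1$, write

$$
\rho=d/n\le\bar\rho,\qquad \Lambda=1+\log(1/\rho),\qquad r=\operatorname{tr}M\ge(1-\bar\rho)n .
$$

The true regressor, its measurement and the outcome are

$$
X=D\mu_X+s\xi,\qquad X^*=X+\nu,\qquad \nu=s(Dg+\epsilon),\qquad Y=D\mu_Y+\beta X+\sigma u .
$$

The fixed effects $\mu=(\mu_X,\mu_Y)$ and the scales $s,\sigma>0$ are unrestricted.

**Assumption 1 (Errors).** Fix $\kappa\ge3$ and $R\in[1,\infty]$. The vectors $\xi,\epsilon,u,g$ are mutually independent and have mean zero.

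(i) The entries of $\xi$, $\epsilon$ and $u$ are i.i.d., with variances $\lambda\in(0,1]$, $1-\lambda$ and $1$. Each fourth moment is at most $\kappa$ times the squared variance.

(ii) The entries of $g$ are independent, with variances at most $R$.

Since $M\nu=sM\epsilon$, the fixed-effect regression does not depend on $g$, and its within reliability is $\lambda$. Define

$$
\theta=\frac{\lambda\beta s\sqrt r}{\sigma},\qquad \eta=-\theta\,\frac{1-\lambda}{\lambda}.
$$

Here $\theta$ is the large-sample center of the reported $t$-statistic. With $s^2=(\tau^2+c^2)/n$ and $\lambda=\tau^2/(\tau^2+c^2)$, $\eta$ is the non-centrality in Theorem 2 of Halkiewicz (2026a), with $r/n$ in place of $1-\rho$. Following that paper, call a specification *adequate* if $|\eta|\le\eta^\dagger$.

**Definition 1 (Validation budget).** An *audit with budget $m$* knows $D$ and $R$, observes $(X^*,Y)$, and learns $X_i$ for at most $m$ indices. It may randomize and may choose each index after seeing the earlier answers. It then decides whether to certify.

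Fix $\gamma\in(0,1/2)$ and $\bar\theta>\eta^\dagger$. The audit is *successful* if, over all models satisfying Assumption 1 with $|\theta|\le\bar\theta$,

$$
\mathbb P(\text{certify})\le\gamma\ \text{ when }|\eta|>\eta^\dagger,\qquad
\mathbb P(\text{certify})\ge1-\gamma\ \text{ when }\lambda=1 .
$$

Let $m(D,R)$ be the smallest successful budget. Let $m_k(n,d,R)$ be its maximum over $k$-way designs of size $n\times d$.

From here on, $c$, $C$ and $n_0$ denote positive constants that depend only on $(k,\bar\rho,\kappa,\gamma,\eta^\dagger,\bar\theta)$, unless stated otherwise.

## 3. The information bound

An audit must find transitory error beneath the persistent error. A linear combination $z'\nu$ can pick up bounded transitory errors of total size proportional to $\|z\|_1$. Its persistent part has standard deviation proportional to $\sqrt R\,\|D'z\|_2$. This suggests the *resolution*

$$
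\Gamma_D(m)=\sup\left\{\frac{\|z\|_1^2}{\|D'z\|_2^2}: z\ne0,\ |\operatorname{supp}z|\le m\right\},\qquad \Gamma_D(0)=0 .
$$

Call $z\neq0$ a *contrast* if $D'z=0$. The resolution is infinite exactly when some contrast uses at most $m$ rows.

Let $U$ and $V$ be independent vectors with i.i.d. entries uniform on $[-\sqrt{3/2},\sqrt{3/2}]$, so that each entry has variance $1/2$. Take $u\sim N(0,I)$, $g\sim N(0,RI)$ and $s=\sigma=1$. Other scales follow by rescaling the data. For $\theta>0$, put $b=\theta/\sqrt r$ and consider two models:

$$
\text{clean: }\ \xi=U+V,\ \epsilon=0,\ \beta=b;\qquad\quad
\text{noisy: }\ \xi=U,\ \epsilon=V,\ \beta=2b .
$$

Both satisfy Assumption 1 and have the same $\theta$. The clean model has $\lambda=1$. The noisy model has $\lambda=1/2$ and $|\eta|=\theta$.

**Theorem 1 (Information in a sequential audit).** *For every design, every $R<\infty$ and every audit with budget $m$,*

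$$
\inf_\mu\mathbb P_{\rm clean}(\text{certify})-\sup_\mu\mathbb P_{\rm noisy}(\text{certify})
\le\sqrt{\frac{3\,\Gamma_D(m)}{8R}}+\frac{\theta^2\sqrt n}{r}. \tag{1}
$$

*Consequently, for $n\ge n_0$ and $R\in[1,\infty]$, a successful audit has $\Gamma_D(m)\ge cR$.*

*Proof.* See Supplement A. The second term in (1) bounds the information in $(X^*,Y)$, and the first bounds what validation adds. ∎

It remains to find designs with low resolution. We view a two-way design as a bipartite multigraph, with levels as vertices and rows as edges. Two parallel edges count as a cycle.

**Lemma 1 (Two factors).** *Let $m_0=\lfloor\log(n/2)/\log(6/\rho)\rfloor$ and $d\ge2$. Some two-way design has no cycle of length at most $m_0$. For this design, $\Gamma_D(m)\le m^3$ whenever $m\le m_0$.*

*Proof.* Use $q=\lfloor d/2\rfloor\ge d/3$ levels per factor and draw $2n$ independent uniform edges. The expected number of cycles of length $l$ is at most $(2n/q)^l\le(6/\rho)^l$. The sum over $l\le m_0$ is at most $n$. Take a realization with at most $n$ such cycles. Delete an edge from each, then delete further edges until $n$ remain.

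The support $S$ of a vector $z$ with at most $m\le m_0$ nonzero entries is now a forest. Write $D_S$ for the rows in $S$. Root each tree, and set $h=0$ at the roots and off the forest. Solve $D_Sh=\operatorname{sgn}(z_S)$ outward from the roots. At most $m$ entries of $h$ are nonzero, and each is at most $m$ in absolute value. Hence $\|z\|_1=h'D'z\le m^{3/2}\|D'z\|_2$. ∎

In the *random design*, each row independently chooses a uniform level from $q=\lfloor d/k\rfloor$ levels in each factor.

**Lemma 2 (Three or more factors).** *Let $d\ge k\ge3$ and $m_0=c_0q\rho^{2/(k-2)}$, where $c_0>0$ is small enough in terms of $k$. If $m_0\ge1$, then with probability at least $1-\frac12m_0^{-1/4}$ the random design satisfies*

$$
\Gamma_D(m)\le4k\Lambda^2m\qquad\text{for all }m\le m_0 .
$$

*Proof.* Put $a=k/2-1-1/(4\Lambda)\ge1/4$. Call a set of $l$ rows *crowded* if it uses fewer than $(k/2+1/(4\Lambda))\,l$ levels. Reveal the $kl$ levels of a fixed set in turn. Each repeats an earlier one with conditional probability at most $l/q$, and crowding needs more than $(1+a)l$ repeats. For $l\le m_0$, the probability that some $l$ rows are crowded is therefore at most

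$$
\binom nl2^{kl}\Big(\frac lq\Big)^{(1+a)l}\le\Big[3\cdot2^k\,\frac nq\Big(\frac lq\Big)^a\Big]^l .
$$

We have $n/q\le2k/\rho$ and

$$
(l/q)^a=(c_0l/m_0)^a\rho^{1-1/(2\Lambda(k-2))}\le2\rho\,(c_0l/m_0)^{1/4}.
$$

For small $c_0$, the bracket is thus at most $\frac14(l/m_0)^{1/4}$. The sum of the bounds over $l\le m_0$ is at most $m_0^{-1/4}\sum_l l4^{-l}\le\frac12m_0^{-1/4}$.

Suppose that no set of at most $m_0$ rows is crowded. Order the support of $z$ by decreasing $|z_i|$, and let $f_i$ count the levels that first appear in row $i$. At each level, bound $|\sum z_i|$ below by the first absolute value minus the others. This gives

$$
\|D'z\|_1\ge\sum_i(2f_i-k)|z_i|\ge\frac{\|z\|_1}{2\Lambda}.
$$

The last step is summation by parts, since the first $l$ coefficients $2f_i-k$ sum to at least $l/(2\Lambda)$. Finally, $D'z$ has at most $km$ nonzero entries, so $\|D'z\|_2^2\ge\|D'z\|_1^2/(km)$. ∎

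**Remark 1 (Why the third factor matters).** Along a two-way path, each interior persistent error enters twice and can be cancelled. In the designs of Lemma 2, any small set of rows uses too many levels for that to happen. At fixed $\rho$, its resolution has the same order as that of rows with no levels in common.

## 4. Audits that attain the bounds

### 4.1. Following the residualized regressor

Let $x=MX^*$. The fixed-effect estimator satisfies

$$
\widehat\beta=\beta\Big(1-\frac{x'\nu}{\|x\|_2^2}\Big)+\frac{\sigma x'u}{\|x\|_2^2},
$$

so the audit should estimate $x'\nu$.

In a two-way design, direct edge $i$ from the first factor to the second if $x_i>0$, and the other way if $x_i<0$. The normal equations $D'x=0$ then say that the flow $|x_i|$ is conserved at every vertex. Repeatedly find a simple directed cycle and subtract its smallest flow. After at most $n$ steps this yields $|x|=\sum_Qf_Q\mathbf 1_Q$, a sum over simple directed cycles $Q$ with $f_Q>0$.

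> **Flow audit with run length $L$.**
>
> 1. Draw a cycle $Q$ with probability $f_Q|Q|/\|x\|_1$.
> 2. If $|Q|\le L$, give each edge of $Q$ weight $1/|Q|$.
> 3. Otherwise start at a uniform edge of $Q$ and give $L$ consecutive edges the weights $w_l=6l(L+1-l)/\{L(L+1)(L+2)\}$, for $l=1,\dots,L$.
> 4. Let $z_i$ be the weight of edge $i$ times $\operatorname{sgn}(x_i)$. Validate the support of $z$ and record $Z=\|x\|_1\,z'\nu$.

**Lemma 3 (Flow sampling).** *For any $x\ne0$ with $D'x=0$, the vector $z$ has at most $L$ nonzero entries, and*

$$
\|z\|_1=1,\qquad \mathbb E[z\mid x]=x/\|x\|_1,\qquad \|D'z\|_2^2\le12/L^3 .
$$

*Proof.* The weights are nonnegative and sum to one. Given $Q$, each of its edges has expected weight $1/|Q|$. The expected weight of edge $i$ is therefore $\sum_{Q\ni i}f_Q/\|x\|_1=|x_i|/\|x\|_1$.

The signs of $x$ alternate along a directed cycle, so $D'z=0$ in step 2. In step 3 the run visits $L+1$ distinct vertices. With $w_0=w_{L+1}=0$,

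$$
\|D'z\|_2^2=\sum_{l=0}^L(w_{l+1}-w_l)^2=\frac{36\sum_{l=0}^L(L-2l)^2}{\{L(L+1)(L+2)\}^2}=\frac{12}{L(L+1)(L+2)} .\qquad∎
$$

Thus $Z$ is unbiased for $x'\nu$ given the full sample. Its persistent-error variance falls with the cube of the run length.

### 4.2. Exact contrasts and the pilot

When $R$ is large, it is cheaper to cancel the persistent errors exactly.

**Lemma 4 (Short contrasts).** *For $k\ge3$, every $k$-way design with $n>d$ has a contrast using at most $C(1+n\rho^{k/(k-2)})\Lambda$ rows. The constant depends only on $k$.*

*Proof.* See Supplement B. ∎

Define

$$
B_1=1,\qquad B_2=\min\Big\{R^{1/3},\frac{\log n}{\Lambda}\Big\},\qquad B_k=\min\big\{R,\ (1+n\rho^{k/(k-2)})\Lambda\big\}\quad(k\ge3).
$$

**Theorem 2 (A reliability pilot for every design).** *Fix $\zeta>0$, and let $C$ and $n_0$ depend also on $\zeta$. For $n\ge n_0$, every $k$-way design with $\rho\le\bar\rho$ has an audit with budget at most $CB_k$ and an estimator $\widehat\lambda$ such that*

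$$
\mathbb P(|\widehat\lambda-\lambda|>\zeta)\le\gamma
$$

*in every model satisfying Assumption 1. The audit chooses all its indices in one round and does not use $Y$.*

*Proof.* See Supplement C. The term $R^{1/3}$ comes from the flow audit, the term $R$ from uniform sampling, and the other terms from disjoint contrasts. ∎

In particular, $\widehat\lambda-\zeta$ is a lower confidence bound of the kind required by Proposition 2 of Halkiewicz (2026a).

## 5. Validation budgets

**Theorem 3 (Worst-case cost of certification).** *In the setting of Definition 1, let $n\ge n_0$, $k\le d\le\bar\rho n$ and $R\in[1,\infty]$. Then $m_k(n,d,R)\ge1$, and the following bounds hold.*

*(a) With one factor, $m_1(n,d,R)\le C$.*

*(b) With two factors,*

$$
c\min\Big\{R^{1/3},\frac{\log n}\Lambda\Big\}\le m_2(n,d,R)\le C\min\Big\{R^{1/3},\frac{\log n}\Lambda\Big\}.
$$

*(c) With $k\ge3$ factors,*

$$
c\min\Big\{\frac R{\Lambda^2},\ n\rho^{k/(k-2)}\Big\}\le m_k(n,d,R)\le C\min\big\{R,\ (1+n\rho^{k/(k-2)})\Lambda\big\}.
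$$

*If $n\rho^{k/(k-2)}\to\infty$, the lower bound in (c) holds for $m(D,R)$ in the random design with probability tending to one.*

*Proof.* Put $\bar v=\eta^\dagger/(\bar\theta+\eta^\dagger)$. If $|\theta|\le\bar\theta$ and $|\eta|>\eta^\dagger$, then $1-\lambda>\bar v$. Apply Theorem 2 with $\zeta=\bar v/2$, and certify when $1-\widehat\lambda\le\bar v/2$. This audit is successful, which proves the upper bounds.

By Theorem 1, a successful budget satisfies $\Gamma_D(m)\ge cR$, so $m\ge1$. In the design of Lemma 1, either $m>m_0$ or $m^3\ge cR$. In the designs of Lemma 2, either $m>m_0$ or $4k\Lambda^2m\ge cR$. In the latter lemma $m_0\ge cn\rho^{k/(k-2)}$, and if $m_0<1$ the bound follows from $m\ge1$. ∎

**Corollary 1 (Persistent errors under the local drift).** *Suppose that $\rho$ stays away from zero and one, that $s^2\asymp1/n$, and that the bound $s^2R$ on the persistent error variances is a fixed positive number. Then the worst-case budget is of order $1$, $\log n$ and $n$ for $k=1$, $k=2$ and $k\ge3$, respectively.*

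*Proof.* Here $R\asymp n$ and $\Lambda\asymp1$. ∎

The cube root depends on looking at the data before choosing what to validate.

**Proposition 1 (Prespecified audits).** *In Theorem 3(b), require the validated set to be chosen independently of the data. It may depend on $D$ and $R$ and may be random. The worst-case budget is then of order $\min\{R^{1/2},(\log n)/\Lambda\}$.*

*Proof.* See Supplement D. ∎

**Remark 2 (Certification and correction).** Halkiewicz (2026a) stresses that certification needs only a bound on $\lambda$, whereas correction needs an estimate. Our lower bounds concern certification, while our upper bounds estimate $\lambda$ to any fixed accuracy. With bounded $\theta$ and fixed $\rho$, the two tasks therefore have the same worst-case order of validation cost.

**Remark 3 (Other confidence sets).** Take any confidence set for $\beta$ with coverage $1-\gamma$ in both models of Section 3. Apply (1) to the event that it excludes $2b$. Suppose that the right side of (1) tends to zero. Then, in the clean model and for some fixed effects, the set contains both the true coefficient and its double with probability at least $1-2\gamma-o(1)$. Replacing the $t$-test by a robust test cannot avoid this.

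## 6. Applications and extensions

**Balanced designs.** The contrast audit in Supplement C has a bounded budget, for every $R$, in any design with enough disjoint contrasts of bounded size. A twin pair gives a contrast on two rows. A two-country, two-year block gives one on four. The designs of both applications in Halkiewicz (2026a) are thus cheap to audit under Assumption 1. So is a balanced gravity panel with exporter–year, importer–year and pair effects, where a $2\times2\times2$ block is a contrast.

**Sparse designs.** The random three-way design is a stylized version of a sparse worker–firm–occupation classification. At fixed $\rho$ it has a positive fraction of residual degrees of freedom. With probability tending to one, however, every contrast involves a positive fraction of the sample.

**Second reports.** Suppose that validation returns $X_i$ plus independent noise with the same law in both models. An audit that sees $X_i$ can simulate that noise, so the lower bounds still apply.

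## 7. Discussion

The breakdown reliability can be read from a $t$-statistic whatever the design. Showing that the data exceed it has a cost that depends on the number of factors, on saturation and on the size of the persistent errors. With two factors, choosing the audit from the residualized regressor improves the worst-case exponent. With three factors at fixed $\rho$, no strategy improves on the worst-case order of uniform sampling or full validation.

The results have three limitations. The upper bounds assume homoskedastic transitory errors and persistent errors that are additive in the fitted factors. The constants are not optimized, and we do not track their dependence on $\bar\theta$. Finally, for $k\ge3$ and $\rho\to0$, the two sides of Theorem 3 can differ by a factor of order $\Lambda^2$.

## Supplement: Proofs

### A. Proof of Theorem 1

We may assume that $\Gamma_D(m)<\infty$ and that the audit makes exactly $m$ distinct queries. Since $X^*$ is observed, a query is equivalent to learning $\nu_i$.

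*Step 1: the fixed effects.* In both models draw $\mu_X\sim N(0,A^2I)$ and set $\mu_Y=-\beta\mu_X$. It suffices to bound the difference between the averaged certification probabilities. With $W=U+V$ and $\tilde\mu=\mu_X+g$,

$$
X^*=D\tilde\mu+W,\qquad Y=\beta\xi+u .
$$

The total variation distance between $(\tilde\mu,g)$ and $(\mu_X,g)$ is at most $\mathbb E\|g\|_2/A$. Letting $A\to\infty$, we may treat $\tilde\mu$ as independent of everything else, with the same law in both models.

Introduce a hybrid experiment. It generates $(X^*,Y)$ as in the noisy model but answers query $i$ with $(Dg)_i$.

*Step 2: hybrid versus clean.* In both experiments the decision is the same function of $(W,Y)$, $\tilde\mu$, $g$ and the audit's random seed. The last three are independent of $(W,Y)$ and have a common law.

The clean model has $Y=bW+u$, and the hybrid has $Y=bW+b(U-V)+u$. By exchangeability, the sign of $U_i-V_i$ is fair given $W_i$ and $|U_i-V_i|$. The bound $\mathrm{KL}\le\log(1+\chi^2)$ gives

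$$
\mathrm{KL}\big(\tfrac12N(a,1)+\tfrac12N(-a,1)\,\big\|\,N(0,1)\big)\le\log\cosh(a^2)\le a^4/2 .
$$

Since $\mathbb E(U_i-V_i)^4=12/5$, the divergence between the two laws of $(W,Y)$ is at most $6nb^4/5$. By Pinsker's inequality, their total variation distance is at most $b^2\sqrt n=\theta^2\sqrt n/r$.

*Step 3: noisy versus hybrid.* Condition on everything except $g$. The strategy is now deterministic. It queries $Dg+V$ in one experiment and $Dg$ in the other, with $V$ fixed.

For an ordered list $S=(i_1,\dots,i_m)$ of distinct rows, $D_S$ has full row rank. Let $RD_SD_S'=H_SH_S'$ be the lower-triangular Cholesky factorization, and let $y$ be the vector of answers. Row $l$ of $H_S^{-1}$ depends only on $i_1,\dots,i_l$. These indices are determined by $y_1,\dots,y_{l-1}$, so their selection gives no further information about $g$.

Given the earlier answers, $(H_S^{-1}y)_l$ is therefore $N(0,1)$ in the hybrid and $N((H_S^{-1}V_S)_l,1)$ in the noisy model. By the chain rule, the divergence between the laws of the answers is

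$$
\frac12\,\mathbb E\|H_S^{-1}V_S\|_2^2=\frac1{2R}\,\mathbb E\big[V_S'(D_SD_S')^{-1}V_S\big], \tag{2}
$$

where the expectation is over the list $S$ generated in the noisy model. For every $S$,

$$
V_S'(D_SD_S')^{-1}V_S=\sup_{z\ne0,\ \operatorname{supp}z\subseteq S}\frac{(z'V)^2}{\|D'z\|_2^2}\le\frac32\,\Gamma_D(m).
$$

Pinsker's inequality bounds the total variation distance by $\sqrt{3\Gamma_D(m)/(8R)}$. Averaging and adding Step 2 proves (1).

For the last assertion, take $\theta=\bar\theta$. A successful audit makes the left side of (1) at least $1-2\gamma$, while $\sqrt n/r\le n^{-1/2}/(1-\bar\rho)$. An audit that succeeds for $R=\infty$ succeeds for every finite $R$, so it has $\Gamma_D(m)=\infty$. ∎

### B. Proof of Lemma 4

The grouping and pruning follow Guruswami et al. (2022) and Hsieh et al. (2023). The dimension count is due to Bandeira et al. (2026). We attach signs to the factors so that closed walks give integer dependencies. Constants in this section depend only on $k$.

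Let $\delta=2^{-k-3}$, let $K$ be a large constant, and put

$$
\ell=\lceil Kd\rho^{2/(k-2)}\rceil,\qquad p=\ell/d .
$$

Then $np^{k/2}\ge\sqrt K\,\ell$ and $p\ge\rho^2$. It suffices to find a contrast on at most $C\ell\Lambda$ rows. Any $d+1$ rows are dependent, which settles the case $p>\delta$. Assume therefore that $p\le\delta$. We may also assume that the rows are distinct. Pad every factor to $d$ levels.

*Step 1: groups.* Set $\Delta_j=\max\{2,\lfloor\delta p^{j-k/2}\rfloor\}$, so that

$$
\Delta_j-2\le\delta p^{j-k/2}\le2\Delta_j .
$$

For $j=k-1,\dots,1$ in turn, repeatedly remove a group of $\Delta_j$ remaining rows that agree on some set of $j$ factors, until none is left. Call that set of factors the group's type. At the end, at most $d\Delta_1\le2\ell p^{-k/2}\le n/2$ rows remain.

Some type $T$ therefore accounts for at least $n/2^{k+1}$ rows. Keep only its groups, and let $j=|T|$. The order of removal and the distinctness of rows give the following property.

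(★) For nonempty $F\subseteq T^c$, a row agrees on $F$ with at most $\delta p^{j+|F|-k/2}$ other rows of its group.

Call two rows of a group *partners* if they differ in every factor outside $T$. By (★), each row has at least $\Delta_j-1-2kp\Delta_j\ge\Delta_j/4$ partners.

*Step 2: a graph of states.* Split $T^c$ as evenly as possible into $T_+$ and $T_-$. Each part has size at least $\lfloor(k-j)/2\rfloor\ge k/2-j$. A *state* $A$ consists of $\ell$ levels from each factor in $T^c$. Let $\phi(A)$ be its indicator vector, with the signs reversed on $T_-$. The number $N$ of states satisfies $\log_2N\le k\ell\log_2(3/p)\le C\ell\Lambda$.

For ordered partners $(i,i')$, a move is *available* at $A$ under two conditions:

- $A$ contains the $T_+$-levels of $i$ and the $T_-$-levels of $i'$;
- $A$ contains none of the $T_+$-levels of $i'$ or the $T_-$-levels of $i$.

The move replaces the first collection by the second, producing a state $A'$. With $e_i$ denoting the unit vectors of $\mathbb R^n$,

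$$
\phi(A')-\phi(A)=D'(e_{i'}-e_i). \tag{3}
$$

Its reverse is the move $(i',i)$ at $A'$.

Discard the move if a third row of the group has all its $T_+$-levels, or all its $T_-$-levels, in $A$. Discard it also if this happens for $A'$. When $T_-$ is empty, $\Delta_j=2$ and there is no third row. The surviving moves define an undirected multigraph on the states. The edges from one group form a matching, because a surviving move is the only move of its group available at its endpoint.

At a uniform state, a given move is available with probability at least $(p/2)^{k-j}$. Conditional on availability, the factors are independent. Each level not required by the move lies in $A$ with probability at most $(\ell-1)/(d-2)\le p$.

Classify third rows by the set $F\subseteq T_+$ on which they agree with $i$. Use (★) for nonempty $F$, and the count $\Delta_j-2$ for empty $F$. The expected number of third rows with all $T_+$-levels in $A$ is at most

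$$
\sum_{F\subseteq T_+}\delta p^{j+|F|-k/2}\,p^{|T_+|-|F|}\le2^k\delta=\frac18 .
$$

The same bound holds for $T_-$ and, by reversal, for $A'$. An available move thus survives with probability at least $1/2$. For large $K$, the average degree is at least

$$
\frac n{2^{k+1}\Delta_j}\cdot\frac{\Delta_j^2}4\cdot\frac12\Big(\frac p2\Big)^{k-j}\ge c\,np^{k/2}>8k\ell .
$$

*Step 3: a dense ball.* Pass to a subgraph with minimum degree above $4k\ell$. Let $\mathcal B_t$ be its ball of radius $t$ around a state $A_0$. For some $t\le\log_2N$ we have $|\mathcal B_{t+1}|\le2|\mathcal B_t|$. The set $\mathcal V=\mathcal B_{t+1}$ then spans more than $k\ell|\mathcal V|$ edges.

For $A\in\mathcal V$, let $f(A)$ be the sum of the labels $e_{i'}-e_i$ along a fixed shortest path from $A_0$. By (3), $\phi(A)=\phi(A_0)+D'f(A)$. Each move from $A$ to $A'$ inside $\mathcal V$ gives a vector

$$
z=f(A)+e_{i'}-e_i-f(A')
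$$

with $D'z=0$ and at most $4t+6\le C\ell\Lambda$ nonzero entries. It remains to show that one such vector is nonzero.

*Step 4: dimension count.* Suppose that they all vanish. The indicator of a state is, up to sign, the product of the coordinates of $\phi$ at that state's levels. It is therefore a polynomial in $f$ of degree at most $k\ell$. Hence the real functions on $\mathcal V$ have a basis of $|\mathcal V|$ monomials in $f$, each of degree at most $k\ell$.

Let a group $G$ contribute $n_G$ edges inside $\mathcal V$. A monomial involving no row of $G$ is constant across each of these disjoint edges. At most $|\mathcal V|-n_G$ basis monomials have that property, so at least $n_G$ involve $G$. Each monomial involves at most $k\ell$ groups. Thus $\sum_Gn_G\le k\ell|\mathcal V|$, contradicting Step 3. ∎

### C. Proof of Theorem 2

The estimators are scale invariant, so take $s=1$. Write $v=1-\lambda$ and $W=\xi+\epsilon$, so that $x=MW$. Set $\widehat\lambda=0$ if $x=0$, and $\widehat\lambda=1-\widehat v$ otherwise.

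Since $\kappa\ge3$, we have $\mathbb EW_i^4\le\kappa$. Any linear form in $W$ or in $\epsilon$ with coefficient norm at most one also has fourth moment at most $\kappa$.

For independent centered $w_i$ with variances at most one and fourth moments at most $\kappa$,

$$
\operatorname{Var}(w'Mw)\le\kappa\sum_iM_{ii}^2+2\operatorname{tr}M^2\le(\kappa+2)r .
$$

Also $x'\nu=\xi'M\epsilon+\epsilon'M\epsilon$, and $\xi'M\epsilon$ has mean zero and variance at most $r$. Hence

$$
\mathbb E\big(\|x\|_2^2/r-1\big)^2+\mathbb E\big(x'\nu/r-v\big)^2\le C/n . \tag{4}
$$

By (4) and Markov's inequality, it suffices to construct a statistic $\widehat a$ with $\mathbb E|\widehat a-v|$ below any prescribed positive constant. We then take $\widehat v=r\widehat a/\|x\|_2^2$.

*Uniform sampling.* Draw an index $I$ uniformly and put $Z=nx_I\nu_I$. Given the full sample, $Z$ has mean $x'\nu$. Since $g$ is centered and independent of $(x,\epsilon)$,

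$$
\mathbb EZ^2=n\sum_i\big\{\mathbb Ex_i^2\epsilon_i^2+\mathbb Ex_i^2\,\mathbb E(Dg)_i^2\big\}\le n^2(\kappa+kR).
$$

Let $\widehat a$ be the average of $J$ conditionally independent draws, divided by $r$. Then $\mathbb E(\widehat a-x'\nu/r)^2\le CR/J$. By (4), a budget $J=\lceil CR\rceil$ suffices.

*Flow sampling.* Let $k=2$. The selection depends only on $x$ and the seed, so it is independent of $g$. Lemma 3 and $\mathbb E\|x\|_1^2\le nr$ give

$$
\mathbb E\big(\|x\|_1z'Dg\big)^2\le12n^2R/L^3 .
$$

Jensen's inequality gives $(z'\epsilon)^2\le\sum_i|z_i|\epsilon_i^2$. Given the full sample, $|z_i|$ has mean $|x_i|/\|x\|_1$. By Cauchy–Schwarz and $\mathbb E\|x\|_2^4\le\kappa n^2$,

$$
\mathbb E\big(\|x\|_1z'\epsilon\big)^2\le\mathbb E\Big[\|x\|_1\sum_i|x_i|\epsilon_i^2\Big]\le\sqrt n\;\mathbb E\Big[\|x\|_2^2\Big(\sum_i\epsilon_i^4\Big)^{1/2}\Big]\le\kappa n^2 .
$$

With $L=\lceil R^{1/3}\rceil$, we obtain $\mathbb EZ^2\le(\kappa+12)n^2$. Average a large constant number of draws and divide by $r$, as before. The budget is at most $CR^{1/3}$.

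*Disjoint contrasts.* Let $z_1,\dots,z_J$ be unit vectors with disjoint supports, chosen from the design. Suppose that $R\|D'z_j\|_2^2\le\iota$, where exact contrasts have $\iota=0$ even when $R=\infty$. Put $\widehat a=J^{-1}\sum_j(z_j'\nu)^2$. The variables $(z_j'\epsilon)^2$ are independent, with mean $v$ and second moment at most $\kappa$. Therefore

$$
\mathbb E|\widehat a-v|\le\sqrt{\kappa/J}+2\sqrt\iota+\iota . \tag{5}
$$

A large constant number $J$ of disjoint exact contrasts suffices.

Any set of at least $\sqrt{\bar\rho}\,n$ rows has more than $d$ members. It contains a contrast on at most $B$ rows, with $B$ as follows.

- For $k=1$, two rows share a level, so $B=2$.
- For $k=2$, alternating signs on a cycle give a contrast. A graph on $d$ vertices with average degree $\Delta>2$ has a cycle of length at most $2\lceil\log_{\Delta-1}d\rceil+2$ (Alon et al., 2002). Here $\Delta-1\ge\rho^{-1/2}$, so we may take $B=C(\log n)/\Lambda$.
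- For $k\ge3$, Lemma 4 gives $B=C(1+n\rho^{k/(k-2)})\Lambda$.

If $JB\le(1-\sqrt{\bar\rho})n$, choose $J$ disjoint contrasts by successive removal. Otherwise $n\le CB$, so validate every row and use $\widehat a=x'\nu/r$. In both cases the budget is at most $CB$.

Taking the cheapest applicable audit proves the theorem. ∎

### D. Proof of Proposition 1

*Lower bound.* Use the design of Lemma 1, and let $m\le m_0$. The validated set $S$ is a forest and is now independent of $V$. The quantity $V_S'(D_SD_S')^{-1}V_S$ is the minimum of $\|h\|_2^2$ subject to $D_Sh=V_S$.

Solve this system outward from the roots. The solution has at most $m$ nonzero entries, each a signed sum of at most $m$ entries of $V$. Hence $\mathbb E\|h\|_2^2\le m^2/2$. By (2), Pinsker's inequality and Jensen's inequality, the first term in (1) may be replaced by $\sqrt{m^2/(8R)}$. Success thus requires $m>m_0$ or $m\ge c\sqrt R$.

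*Upper bound.* The contrast audit is prespecified and has budget at most $C(\log n)/\Lambda$. It remains to treat $\sqrt R\le(\log n)/\Lambda$. Choose constants $J$ and $\iota>0$ that make (5) small enough, and put $L=\lceil\sqrt{12R/\iota}\,\rceil$. For large $n$ we have $JL<n-d$.

Whenever more than $d$ edges remain, they contain a simple cycle. If its length is at most $L$, take its normalized contrast. Otherwise take $L$ consecutive edges with weights $(-1)^lw_l$, normalized to unit length. Since $\sum_lw_l^2\ge1/L$, the calculation in Lemma 3 gives $R\|D'z\|_2^2\le12R/L^2\le\iota$.

Remove these edges and repeat until $J$ vectors have been chosen. By (5) and the proof of Theorem 3, this yields a successful audit with budget $JL\le C\sqrt R$. ∎
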